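# A short proof of strong convergence for an inertial extragradient algorithm for pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Noinakorn, Wairojjana, Pakkaranang and Pholasa that their inertial extragradient algorithm converges in norm to the least-norm solution of a solvable variational inequality in a real Hilbert space. The parameter conditions are theirs. The operator is pseudomonotone and sequentially weakly continuous on the feasible set and, as in the original proof, Lipschitz continuous on the whole space. The argument needs no preliminary boundedness step, no lemma on recursive sequences and no Minty lemma. It also covers the half-space variant of the algorithm. An example shows that Lipschitz continuity on the feasible set alone does not suffice.

## 1 Introduction

Let $\mathcal D$ be a non-empty closed convex subset of a real Hilbert space $\mathcal X$, and let $\mathcal S:\mathcal X\to\mathcal X$. This note concerns the variational inequality problem

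$$\text{find } u^*\in\mathcal D \text{ such that } \langle \mathcal S(u^*),y-u^*\rangle\ge 0\quad\text{for all } y\in\mathcal D. \tag{VIP}$$

We write $\Pi$ for its solution set. Optimality conditions, saddle point problems and complementarity problems all take this form [5].

For an $L$-Lipschitz operator, the classical tool is the extragradient method of Korpelevich [8] and Antipin [1]:

$$y_n=P_{\mathcal D}[u_n-\tau\mathcal S(u_n)],\qquad u_{n+1}=P_{\mathcal D}[u_n-\tau\mathcal S(y_n)],\qquad 0<\tau<1/L.$$

Vuong [15] studied its weak convergence for pseudomonotone, sequentially weakly continuous operators. Noinakorn, Wairojjana, Pakkaranang and Pholasa [11] added an inertial term in the spirit of Polyak [12] and a contraction towards the origin of Halpern type [6]. Their main result [11, Theorem 3.2] is that the new iterates converge strongly to $P_\Pi(0)$.

The proof in [11] first bounds the iterates. It then treats two cases, according to whether the distance to $P_\Pi(0)$ is eventually monotone, using lemmas of Xu [16] and Maingé [9]. The shortest earlier arguments we know for theorems of this kind pack the two cases into a lemma of Saejung and Yotkaew [13]. See Tan, Liu and Qin [14] for inertial extragradient methods, and Khatibzadeh and Mohebbi [7, Theorem 2.3] for an abstract Halpern iteration. Besides that lemma, they need a boundedness induction, a recursion for the squared distance, and a separate argument that the residual vanishes along suitable subsequences.

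Either route must also show that weak limits of approximate solutions are solutions, a property that [7, Theorem 2.3] takes as a hypothesis. The usual argument [15, 3, 11] perturbs a test point by small multiples of $\mathcal S(x_k)/\|\mathcal S(x_k)\|^2$, treats the zeros of $\mathcal S$ separately, and ends with Minty's lemma. The perturbed point can leave $\mathcal D$. Thus [3, Theorem 2.1] assumes pseudomonotonicity on all of $\mathcal X$, while [11, (37)] applies it at points where it has not been assumed.

This suggests the following question.

*Can the theorem be proved directly from the projection inequality and weak compactness, with pseudomonotonicity used only on $\mathcal D$?*

We show that it can. We keep the classical one-step estimate and replace everything else by two short arguments.

- Weak limits are identified by testing at one fixed point of a segment in $\mathcal D$ (Lemma 3.2).
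- At the steps where the distance to the solution makes little progress, the single inequality (8) gives boundedness, a vanishing residual and the error bound together. The other steps decrease the distance and need no analysis.

Several ingredients are borrowed. Lemma 3.1 is Korpelevich's estimate (see also [5, Chapter 12] and [4]). Moving a test point along a segment is Minty's device [10]. Attention to the steps without progress underlies [9, 13]. Inertia is treated as a perturbation in [17], and a comparison of squared distances to the anchor closes the proof in [7]. Our contribution is the direct proof of Lemma 3.2 and the reduction of the convergence analysis to (8).

Section 2 recalls the textbook facts that we use. Section 3 contains the algorithms and the proofs, and Sect. 4 gives two examples concerning the hypotheses.

## 2 Background

We write $\rightharpoonup$ for weak convergence and $P_C(x)$ for the point of $C$ nearest to $x$, when there is exactly one. For all $a,b,c\in\mathcal X$,

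$$2\langle a-b,a-c\rangle=\|a-b\|^2+\|a-c\|^2-\|b-c\|^2. \tag{1}$$

The following facts are the only results quoted without proof.

**Lemma 2.1** [2] *Let $C\subset\mathcal X$ be non-empty, closed and convex.*

(i) *$P_C$ is defined on $\mathcal X$. A point $y\in C$ equals $P_C(x)$ if and only if $\langle x-y,v-y\rangle\le0$ for all $v\in C$.*

(ii) *Every bounded sequence in $\mathcal X$ has a weakly convergent subsequence.*

(iii) *If $x_k\rightharpoonup z$, then $\{x_k\}$ is bounded and $\|z\|\le\liminf_k\|x_k\|$. If all $x_k$ lie in $C$, so does $z$.*

By (i), for every $\tau>0$,

$$z\in\Pi\iff z=P_{\mathcal D}[z-\tau\mathcal S(z)]. \tag{2}$$

## 3 Main results

Throughout this section we assume the following.

- **(S1)** $\Pi\ne\emptyset$.
- **(S2)** For $x,y\in\mathcal D$, $\langle\mathcal S(x),y-x\rangle\ge0$ implies $\langle\mathcal S(y),x-y\rangle\le0$.
- **(S3)** There is $L>0$ with $\|\mathcal S(x)-\mathcal S(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal X$.
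- **(S4)** If $x_k\in\mathcal D$ and $x_k\rightharpoonup z$, then $\mathcal S(x_k)\rightharpoonup\mathcal S(z)$.

In [11], the Lipschitz inequality is displayed for points of $\mathcal D$, but it is used on $\mathcal X$: in (9) there, and explicitly just before (30). Condition (S3) is the hypothesis actually used. Example 4.2 shows that the theorem is false under the narrower reading.

**Algorithm 1** [11]

*Step 0.* Take $u_0,u_1\in\mathcal D$, $\alpha>0$ and $0<\tau<1/L$. Take $\psi_n\in(0,1)$ and $\epsilon_n>0$ with
$$\psi_n\to0,\qquad \sum_{n}\psi_n=+\infty,\qquad \epsilon_n/\psi_n\to0.$$
For $n=1,2,\dots$, perform the following steps.

*Step 1.* Pick $\alpha_n\in[0,\alpha/2]$ with $\alpha_n\|u_n-u_{n-1}\|\le\epsilon_n$, and put
$$t_n=(1-\psi_n)\,[u_n+\alpha_n(u_n-u_{n-1})].$$

*Step 2.* Put $y_n=P_{\mathcal D}[t_n-\tau\mathcal S(t_n)]$.

*Step 3.* Put $u_{n+1}=P_{\mathcal D}[t_n-\tau\mathcal S(y_n)]$.

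The version in [11] halts if $t_n=y_n$, in which case $y_n\in\Pi$ by (2). We omit this test, so our result includes every infinite run of that version. Set $\kappa=1-\tau^2L^2>0$.

**Lemma 3.1** *For every $u^*\in\Pi$ and $n\ge1$,*
$$\|u_{n+1}-u^*\|^2+\kappa\|t_n-y_n\|^2\le\|t_n-u^*\|^2. \tag{3}$$

*Proof* Write $t,y,u$ for $t_n,y_n,u_{n+1}$. Lemma 2.1(i), applied to Steps 3 and 2, and then (S2), give
$$\begin{aligned}
\langle u-t,u-u^*\rangle&\le\tau\langle\mathcal S(y),u^*-u\rangle,\\
\langle y-t,y-u\rangle&\le\tau\langle\mathcal S(t),u-y\rangle,\\
0&\le\tau\langle\mathcal S(y),y-u^*\rangle.
\end{aligned} \tag{4}$$
Add these inequalities, multiply by $2$, and use (1) and (S3):
$$\begin{aligned}
\|u-u^*\|^2-\|t-u^*\|^2+\|t-y\|^2+\|u-y\|^2&\le2\tau\langle\mathcal S(t)-\mathcal S(y),u-y\rangle\\
&\le\tau^2L^2\|t-y\|^2+\|u-y\|^2.
\end{aligned}$$
This is (3). ∎

**Lemma 3.2** *Let $x_k\rightharpoonup z$ in $\mathcal X$, and put $v_k=P_{\mathcal D}[x_k-\tau\mathcal S(x_k)]$. If $\|x_k-v_k\|\to0$, then $z\in\Pi$.*

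*Proof* We have $v_k\rightharpoonup z$, so $z\in\mathcal D$. For each $x\in\mathcal D$, Lemma 2.1 and (S3) give
$$\tau\langle\mathcal S(v_k),x-v_k\rangle\ge\big\langle x_k-v_k-\tau[\mathcal S(x_k)-\mathcal S(v_k)],\,x-v_k\big\rangle\longrightarrow0. \tag{5}$$

Suppose that $\langle\mathcal S(z),x-z\rangle<0$ for some $x\in\mathcal D$. By continuity, there is $s\in(0,1)$ such that $w=z+s(x-z)\in\mathcal D$ satisfies $\langle\mathcal S(w),x-z\rangle<0$. Then
$$\langle\mathcal S(w),v_k-w\rangle\longrightarrow-s\langle\mathcal S(w),x-z\rangle>0.$$
For large $k$, (S2) therefore gives $\langle\mathcal S(v_k),w-v_k\rangle\le0$. Hence, by (S4),
$$\langle\mathcal S(v_k),x-v_k\rangle\le\langle\mathcal S(v_k),x-w\rangle\longrightarrow(1-s)\langle\mathcal S(z),x-z\rangle<0.$$
This contradicts (5). ∎

**Theorem 3.3** *Under (S1)–(S4), the set $\Pi$ has a unique element $u^*=P_\Pi(0)$ of least norm, and every sequence $\{u_n\}$ produced by Algorithm 1 converges strongly to $u^*$.*

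*Proof* A norm-minimizing sequence in $\Pi$ has a weakly convergent subsequence. Its limit lies in $\Pi$ by (2) and Lemma 3.2, and has least norm by Lemma 2.1(iii). Let $u^*$ be any element of $\Pi$ of least norm, and put
$$a_n=\|u_n-u^*\|^2,\qquad\lambda_n=\frac{\psi_n}{1-\psi_n},\qquad e_n=\frac{\alpha_n}{\lambda_n}(u_n-u_{n-1}).$$
Then $\lambda_n\to0$, $\sum_n\lambda_n=+\infty$ and $\|e_n\|\le\epsilon_n/\psi_n\to0$.

Step 1 says that $u_n=t_n+\lambda_n(t_n-e_n)$. Expanding the square and using (1), we get
$$\begin{aligned}
a_n&\ge\|t_n-u^*\|^2+2\lambda_n\langle t_n-u^*,t_n-e_n\rangle\\
&=\|t_n-u^*\|^2+\lambda_n\big(\|t_n-u^*\|^2+\|t_n-e_n\|^2-\|u^*-e_n\|^2\big).
\end{aligned} \tag{6}$$
By (3), $\|t_n-u^*\|^2\ge a_{n+1}+\kappa\|t_n-y_n\|^2\ge a_{n+1}$. Therefore
$$a_n-a_{n+1}\ge\kappa\|t_n-y_n\|^2+\lambda_n\big(a_{n+1}+\|t_n-e_n\|^2-\|u^*-e_n\|^2\big). \tag{7}$$

Fix $\delta>0$ and let
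$$J=\{n\ge1:\ a_n-a_{n+1}\le\delta\lambda_n\}.$$
This set is infinite, since otherwise $\sum_n\lambda_n=+\infty$ would force $a_n\to-\infty$. For $n\in J$, dividing (7) by $\lambda_n$ gives
$$\boxed{\;a_{n+1}+\|t_n-e_n\|^2+\frac{\kappa}{\lambda_n}\|t_n-y_n\|^2\le\|u^*-e_n\|^2+\delta.\;} \tag{8}$$

Let $n\to\infty$ in $J$. The right side of (8) tends to $\|u^*\|^2+\delta$, so each term on the left is bounded. Thus $\{t_n-e_n\}_{n\in J}$ is bounded and, because $\lambda_n\to0$, we have $\|t_n-y_n\|\to0$ along $J$.

Since $e_n\to0$, Lemma 3.2 shows that every weak subsequential limit of $\{t_n-e_n\}_{n\in J}$ lies in $\Pi$, and so has norm at least $\|u^*\|$. By Lemma 2.1(ii) and (iii), $\liminf_{n\in J}\|t_n-e_n\|\ge\|u^*\|$. Now (8) yields
$$\limsup_{n\in J}a_{n+1}\le\delta.$$

Choose $m\in J$ such that $a_{n+1}\le2\delta$ for all $n\in J$ with $n\ge m$. For $n\notin J$ we have $a_{n+1}<a_n$. By induction, $a_{n+1}\le2\delta$ for all $n\ge m$.

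As $\delta$ was arbitrary, $u_n\to u^*$. A sequence has only one limit, so the element of least norm is unique. ∎

A second method is stated in [11] without a convergence proof. It uses the half-space of Censor, Gibali and Reich [4].

**Algorithm 2** [11] Proceed as in Algorithm 1, with Step 3 replaced by
$$u_{n+1}=P_{\mathcal X_n}[t_n-\tau\mathcal S(y_n)],\qquad\mathcal X_n=\{z\in\mathcal X:\langle t_n-\tau\mathcal S(t_n)-y_n,z-y_n\rangle\le0\}.$$

**Corollary 3.4** *Under (S1)–(S4), every sequence $\{u_n\}$ produced by Algorithm 2 converges strongly to $P_\Pi(0)$.*

*Proof* Lemma 2.1(i) gives $\mathcal D\subset\mathcal X_n$. The first inequality in (4) holds because $u^*\in\mathcal X_n$, the second holds because $u_{n+1}\in\mathcal X_n$, and the third is unchanged. So (3) remains valid, and the proof of Theorem 3.3 uses Step 3 only through (3). ∎

## 4 Numerical illustrations

The two examples below can be computed by hand and are not needed for the proofs. In both we run Algorithm 1 with
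$$\mathcal X=\mathbb R^2,\quad\mathcal D=\mathbb R\times\{1\},\quad\tau=\tfrac12,\quad\alpha_n=0,\quad\psi_n=\tfrac1{n+1},\quad u_0=u_1=(2,1).$$
Both operators are continuous on $\mathbb R^2$ and satisfy $\mathcal S(x,1)=(x,0)$. Hence they are sequentially weakly continuous on $\mathcal X$, they are monotone and $1$-Lipschitz on $\mathcal D$, and $\Pi=\{(0,1)\}$.

Write $u_n=(x_n,1)$ and $s_n=nx_n/(n+1)$. Then $t_n=(s_n,1-\psi_n)\notin\mathcal D$, so the stopping test of [11] is never met.

**Example 4.1** Let $\mathcal S(x,h)=(x,1-h)$, which is $1$-Lipschitz on $\mathbb R^2$. For $p=(0,1)$ and $q=(0,h)$ with $h\ne1$,
$$\langle\mathcal S(p),q-p\rangle=0,\qquad\langle\mathcal S(q),p-q\rangle=(1-h)^2>0.$$
So $\mathcal S$ is not pseudomonotone on any neighbourhood of $\mathcal D$. Theorem 3.3 nevertheless applies. Indeed $x_{n+1}=\frac34s_n$, which gives $x_n=\frac2n\left(\frac34\right)^{n-1}\to0$.

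**Example 4.2** Let $\mathcal S(x,h)=(x+18(1-h)x^2,\,0)$, which is not Lipschitz on $\mathbb R^2$. Steps 2 and 3 give
$$y_n=\left(\tfrac12s_n-9\psi_ns_n^2,\ 1\right),\qquad x_{n+1}=\tfrac34s_n+\tfrac92\psi_ns_n^2.$$
If $x_n\ge n+1$, then $s_n\ge n$ and $\psi_ns_n\ge\frac12$, so $x_{n+1}\ge3s_n\ge n+2$. Since $x_1=2$, it follows that $x_n\to+\infty$. Thus (S3) cannot be replaced by Lipschitz continuity on $\mathcal D$ alone.
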